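\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title[Two-dimensional memory]{Noise processes with stationary increments and two-dimensional memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian noise of Inoue, Nakano and Anh has stationary increments, and its drift in its own filtration is a function of a two-dimensional recursive state. We determine all continuous processes of unit volatility with these two properties, assuming that the state equation is complete and that the coefficients are analytic (smooth up to a possible boundary). Apart from the Gaussian noise, Brownian motions with random drift and processes generated by matrices of size at most three, there is exactly one further family, up to scaling, linear drift and one explicit type of mixture. It is non-Gaussian and is built from a diffusion with a generalized inverse Gaussian stationary law, for which we obtain an exact two-dimensional filter.
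\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Our starting point is the Gaussian process
\begin{equation}\label{eq:1.1}
V_{p,q}(t)=W(t)-\int_0^t\left(\int_{-\infty}^s pe^{-(p+q)(s-u)}dW(u)\right)ds,
\end{equation}
where $W(\cdot)$ is a Brownian motion, $q\ge0$ and $p>-q$ (cf.\ Anh and Inoue \cite{AI}). For $q>0$, Inoue et al.\ \cite[Theorem 2.1]{INA} show that its innovation process $B(\cdot)$ satisfies
\begin{equation}\label{eq:1.2}
dV_{p,q}=-\alpha\,dt+dB,\qquad d\alpha=-(p+q)\alpha\,dt+l(t)dB,\qquad\alpha(0)=0,
\end{equation}
with $l(t)=p-2p^2q/\{(2q+p)^2e^{2qt}-p^2\}$. Letting $q\downarrow0$ gives the case $q=0$, with $l(t)=p(1+pt)/(2+pt)$. So the increments of $V_{p,q}(\cdot)$ are stationary, and yet two numbers, $t$ and $\alpha(t)$, carry everything that its past says about its future. The filtering theory of \cite{INA} rests on this combination, and the authors remark that they know no other process with such properties.

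In this paper we ask which other processes have them. We say that a continuous process $(V(t))_{t\ge0}$ with $V(0)=0$ has a \textit{planar representation} if
\begin{equation}\label{eq:1.3}
\left\{
\begin{aligned}
dV(t)&=h(Z(t))dt+dB(t),\\
dZ(t)&=f_0(Z(t))dt+f_1(Z(t))\circ dV(t),\qquad Z(0)=z_0,
\end{aligned}\right.
\end{equation}
where $B(\cdot)$ is a Brownian motion, $Z(\cdot)$ moves on a surface, $z_0$ is not random, and $\circ$ is the Stratonovich differential. We require the coefficients to be analytic away from a possible boundary and the vector fields to be complete; the exact conditions are in Section \ref{sec:3.1}. We do not assume that $V(\cdot)$ is Gaussian or ergodic, or that it is the sum of a signal and an independent noise.

Two kinds of examples with stationary increments are classical. One is Brownian motion with a random constant drift. The other is Brownian motion plus the integral of a stationary Markov chain with at most three states (Wonham \cite{Wo}). It belongs to the class of \textit{matrix processes}, which we define by an invariant cone, following the discrete-time theory of Heller \cite{He}.

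There is also a less expected example. Let $X(\cdot)$ be the stationary solution of
\begin{equation}\label{eq:1.4}
dX(t)=\{\nu-e^{X(t)}+be^{-X(t)}\}dt+dW(t),
\end{equation}
where either $b>0$ and $\nu\in\R$, or $b=0$ and $\nu>0$. We put
\begin{equation}\label{eq:1.5}
U_{\nu,b}(t)=X(0)-X(t)-b\int_0^te^{-X(r)}dr.
\end{equation}
We show (Theorem \ref{thm:2.1}) that $U=U_{\nu,b}$ has a planar representation, with the bilinear state equation
\begin{equation}\label{eq:1.6}
\left\{
\begin{aligned}
dS&=dt+2S\circ dU,& S(0)&=0,\\
dR&=(bS-\nu-\tfrac12)dt+R\circ dU,\qquad& R(0)&=1.
\end{aligned}\right.
\end{equation}
The pair $(S(t),R(t))$ also determines the whole conditional law of $X(t)$. After a change of scale, $U_{\nu,b}(\cdot)$ is a non-Gaussian deformation of (\ref{eq:1.1}) with $p>0$ (Remark \ref{rem:1}).

Our main result (Theorem \ref{thm:3.1}) is that there is nothing else. Up to Brownian scaling, sign and linear drift, a process with stationary increments and a planar representation is a Brownian motion with random drift, a matrix process of size at most three, a process $V_{p,q}$, a process $U_{\nu,b}$, or a mixture of $U_{\nu,0}$ with the Brownian motion of drift $\nu$.

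Earlier work on exact filters starts from a model for a hidden signal. Besides \cite{Wo} and Kalman and Bucy \cite{KB}, we mention Bene\v{s} \cite{Be}, Zeitouni \cite{Ze} for correlated noise, and Brigo \cite{Br} for filters in prescribed exponential families. Recent classifications within given classes of models are due to Campbell and Engelund \cite{CE}, for binary diffusion experiments, and to Emerson \cite{Em}, for single-mode polynomial quantum systems. Here no hidden model is given, and (\ref{eq:1.4}) comes out of the proof. We have found neither the representation of (\ref{eq:1.5}) nor the classification in the literature.

Several of our tools are borrowed. Theorem \ref{thm:2.1} works because a log-likelihood is quadratic in the hidden variable, as in \cite{Be}. Its use of time reversal and exponential functionals is in the spirit of Matsumoto and Yor \cite{MY} and O'Connell and Yor \cite{OY}. The Lie algebra that we attach to (\ref{eq:1.3}) comes from nonlinear filtering and realization theory (Hazewinkel and Marcus \cite{HM}, Fliess \cite{Fl}), and symmetries of parabolic equations were used in filtering by Baras \cite{Ba}. The new step is the use of stationarity. It gives one second-order relation at the single point $z_0$. We show that, unless $V(\cdot)$ is a matrix process, this relation spreads to a parabolic equation on the state space of which $f_0$ and $f_1$ are symmetries. Lie's classification and positivity then determine the process.

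In Section \ref{sec:2}, we solve the filtering problem for (\ref{eq:1.5}). In Section \ref{sec:3}, we state the classification and prove its easier half. Section \ref{sec:4} contains the reduction to a heat equation. Finally, in Section \ref{sec:5}, we find the relevant positive solutions and complete the proof.

\section{A non-Gaussian noise process with memory}\label{sec:2}

For a process $A(\cdot)$, we write $\mathcal F^A(t)$ for the augmentation of $\sigma(A(s):0\le s\le t)$.

Let $\nu$ and $b$ be as in (\ref{eq:1.4}). The speed measure of (\ref{eq:1.4}) is finite and its scale function is unbounded at both ends. So the stationary solution $(X(t))_{t\in\R}$ exists, and it is ergodic and reversible. The process $Y=e^X$ has the stationary density $\mathrm{const}\cdot y^{2\nu-1}e^{-2y-2b/y}$, which is generalized inverse Gaussian (gamma if $b=0$). The process $U=U_{\nu,b}$ has stationary increments, and
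\begin{equation}\label{eq:2.1}
dU=(Y-2b/Y-\nu)dt-dW.
\end{equation}
We put
\begin{gather*}
k_y(s,x)=e^{-xy-sy^2/2},\qquad \psi_{\nu,b}(dy)=y^{2\nu-1}e^{-y-2b/y}1_{\{y>0\}}dy,\\
u_{\nu,b}(s,x)=\int k_y(s,x)\psi_{\nu,b}(dy),\qquad D=2s\partial_s+x\partial_x.
\end{gather*}
The function $u_{\nu,b}$ is analytic for $s>0$ and smooth on
\[
M_*=\{(s,x):s>0\}\cup\{(0,x):x>0\}.
\]
The solution of (\ref{eq:1.6}) is
\begin{align*}
S(T)&=\int_0^Te^{2U(T)-2U(t)}dt,\\
R(T)&=e^{U(T)}+\int_0^Te^{U(T)-U(t)}\{bS(t)-\nu-\tfrac12\}dt.
\end{align*}

\begin{thm}\label{thm:2.1}
For $T\ge0$, the conditional law of $Y(T)$ given $\mathcal F^U(T)$ is
\[
\frac{k_y(S(T),R(T))}{u_{\nu,b}(S(T),R(T))}\,\psi_{\nu,b}(dy).
\]
There is a Brownian motion $B(\cdot)$ with $\mathcal F^B=\mathcal F^U$ such that
\begin{equation}\label{eq:2.2}
dU=\left(\nu+\frac{Du_{\nu,b}}{u_{\nu,b}}(S,R)\right)dt+dB.
\end{equation}
\end{thm}

\begin{proof}
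For $0\le r\le T$, put $\tilde Y(r)=Y(T-r)$ and $\tilde U(r)=U(T)-U(T-r)$. By reversibility, $\log\tilde Y$ solves (\ref{eq:1.4}) with a Brownian motion $\tilde W$ independent of $Y(T)$. From (\ref{eq:1.5}) we get
\[
d\tilde U=(\nu-\tilde Y)dr+d\tilde W,\qquad d\tilde Y=b\,dr+\tilde Y\circ d\tilde U.
\]
Given $Y(T)=y$, the second equation yields
\[
\tilde Y(r)=e^{\tilde U(r)}\left(y+b\int_0^re^{-\tilde U(r')}dr'\right),
\]
which is finite for every continuous path $\tilde U$. By Girsanov's theorem, the conditional law of $\tilde U$ is equivalent to Wiener measure. By It\^o's formula, its log-density
$\int(\nu-\tilde Y)d\tilde U-\frac12\int(\nu-\tilde Y)^2dr$ equals
\[
y-\tilde Y(T)+(\nu+\tfrac12)\int_0^T\tilde Y\,dr-\frac12\int_0^T\tilde Y^2dr
\]
up to terms free of $y$. Substituting for $\tilde Y$ and putting $t=T-r$, we obtain $y-R(T)y-S(T)y^2/2$, again up to terms free of $y$. Bayes' formula gives the first assertion.

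Since $Dk_y=y\partial_yk_y$, integration by parts gives
\[
Du_{\nu,b}=\int(y-2b/y-2\nu)k_y\,\psi_{\nu,b}(dy).
\]
So the drift in (\ref{eq:2.2}) is the conditional mean of that in (\ref{eq:2.1}), and $B(\cdot)$ is an $\mathcal F^U$-Brownian motion by the innovation theorem \cite[Chapter 7]{LS}. Equations (\ref{eq:1.6}) and (\ref{eq:2.2}) form a system driven by $B(\cdot)$ with locally Lipschitz coefficients, whence $\mathcal F^U=\mathcal F^B$.
\end{proof}

We shall also need the identity
\begin{equation}\label{eq:2.3}
\left\{\tfrac12D^2+\nu D+\partial_s+(bs-\nu-\tfrac12)\partial_x+b(1-x)\right\}u_{\nu,b}=0.
\end{equation}
The operator in braces sends $k_y$ to $e^{-y}\mathcal A(e^yk_y)$, where $\mathcal A=\frac12(y\partial_y)^2+(\nu-y+b/y)y\partial_y$ is the generator of $Y(\cdot)$. Since $e^{-y}\psi_{\nu,b}(dy)$ is invariant for $\mathcal A$, (\ref{eq:2.3}) follows.

\begin{rem}\label{rem:1}
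Let $p>0$, $q\ge0$ and $\varepsilon\neq0$. Take $\nu=(p-q)/\varepsilon^2$ and $b=pq/\varepsilon^4$, and put $X_\varepsilon(t)=\varepsilon^{-1}\{X(\varepsilon^2t)-\log(p/\varepsilon^2)\}$. Then, with a new Brownian motion $W'$,
\begin{gather*}
dX_\varepsilon=-\left\{p\,\frac{e^{\varepsilon X_\varepsilon}-1}{\varepsilon}+q\,\frac{1-e^{-\varepsilon X_\varepsilon}}{\varepsilon}\right\}dt+dW',\\
\frac{U(\varepsilon^2t)+qt}{\varepsilon}=X_\varepsilon(0)-X_\varepsilon(t)+q\int_0^t\frac{1-e^{-\varepsilon X_\varepsilon(r)}}{\varepsilon}dr.
\end{gather*}
At $\varepsilon=0$, the right-hand sides define a Gaussian process whose derivative has the spectral density $(\lambda^2+q^2)/(\lambda^2+(p+q)^2)$ relative to white noise. This process has the law of $V_{p,q}(\cdot)$.
\end{rem}

\section{Planar representations}\label{sec:3}

\subsection{Main result}\label{sec:3.1}

Let $M$ be a two-dimensional real-analytic manifold, possibly with boundary, and let $z_0\in M$. On the vector fields $f_0,f_1$ and the function $h$, we assume the following:
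\begin{itemize}
\item[(A1)] $f_0$, $f_1$ and $h$ are $C^\infty$ on $M$ and analytic in its interior;
\item[(A2)] the flow of $f_1$ exists on $M$ for all real times, that of $f_0$ exists for all positive times, and $f_0$ points strictly inward on $\partial M$.
\end{itemize}
Condition (A2) ensures that the state equation can be run on every sampled record. A process $V(\cdot)$ has a \textit{planar representation} if, for some such data, (\ref{eq:1.3}) has a solution on $[0,\infty)$ whose first component has the law of $V(\cdot)$.

Let $Q$ and $H$ be real $d\times d$ matrices, $\bp_0$ a row vector and $\be$ a column vector, with
\begin{equation}\label{eq:3.1}
\bp_0Q=0,\qquad Q\be=0,\qquad\bp_0\be=1.
\end{equation}
Suppose that $\bp_0$ lies in an open convex cone $C\subset\{\bp:\bp\be>0\}$ which is mapped into itself by $e^{aH}$ for $a\in\R$ and by $e^{t(Q-H^2/2)}$ for $t\ge0$. Let $\W$ be Wiener measure, with coordinate process $\omega$, and let
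\[
d\bp(t)=\bp(t)\{Q\,dt+H\,d\omega(t)\},\qquad\bp(0)=\bp_0.
\]
A \textit{matrix process of size $d$} is a process whose law on each $[0,T]$ has the density $\bp(T)\be$ with respect to $\W$. In Wonham's case, $Q$ is the generator of a Markov chain, $H$ is diagonal and $C$ is the positive orthant.

Here is the answer to the question of Section \ref{sec:1}.

\begin{thm}\label{thm:3.1}
A process has stationary increments and a planar representation satisfying \textup{(A1)} and \textup{(A2)} if and only if it has the law of one of the following processes, where $c\in\R$ and $\varepsilon\in\R\setminus\{0\}$:
\begin{itemize}
\item[(i)] $W(t)+\rho t$, where $\rho$ is independent of $W(\cdot)$ and $\E[e^{a\rho}]<\infty$ for all $a\in\R$;
\item[(ii)] a matrix process of size at most three;
\item[(iii)] $V_{p,q}(t)+ct$, where $q\ge0$ and $p>-q$;
\item[(iv)] $\varepsilon^{-1}U(\varepsilon^2t)+ct$, where either $U=U_{\nu,b}$, or $\nu>0$ and the law of $U$ is a mixture of those of $U_{\nu,0}(t)$ and $W(t)+\nu t$.
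\end{itemize}
\end{thm}

We make no claim about incomplete state equations or about states of dimension three or more.

\subsection{The likelihood of step functions}\label{sec:3.2}

Given a planar representation, we put
\begin{equation}\label{eq:3.2}
A_1=f_1+h,\qquad A_0=f_0-\tfrac12(f_1h+h^2),\qquad L=A_0+\tfrac12A_1^2.
\end{equation}
Then $L$ is the generator of $Z(\cdot)$, and $L1=0$. If $A=f+k$ is a first-order operator, we write $z\cdot e^{tA}$ for the flow of its vector part $f$, and
\[
(e^{tA}F)(z)=\exp\left\{\int_0^tk(z\cdot e^{rA})dr\right\}F(z\cdot e^{tA}).
\]
A \textit{word} is a product
\[
g=e^{t_1A_0}e^{a_1A_1}\cdots e^{t_nA_0}e^{a_nA_1}\qquad(t_i\ge0,\ a_i\in\R).
\]
It acts by $(gF)(z)=m_g(z)F(z\cdot g)$ with $m_g>0$, the flows being followed from left to right. We write $\hat g$ for the same word in other operators or matrices $\hat A_0,\hat A_1$. We define
\[
\phi(g)=(g1)(z_0)>0.
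\]
By (A1) and (A2), $\phi$ is smooth in $(t_1,a_1,\dots,t_n,a_n)$ and analytic where $t_1>0$. The same holds for each derivative of $g1$ at $z_0$.

We identify $g$ with the step function on $[0,T]$, $T=\sum t_i$, which starts at $0$, waits for time $t_1$, jumps by $a_1$, and so on. The method of Doss \cite{Do} and Sussmann \cite{Su} solves the state equation for a bounded measurable input $\omega$. One puts $Z(t)=\zeta(t)\cdot e^{\omega(t)A_1}$, where $\zeta$ follows the pull-back of $f_0$ by $e^{\omega(t)A_1}$. We apply this to $Z$ together with $\log\Lambda$, where
\[
d\log\Lambda=h(Z)\circ d\omega-\tfrac12(f_1h+h^2)(Z)dt.
\]
For the initial state $z$ this defines $\Lambda_T(z,\omega)$, which we set to $0$ if $\zeta$ explodes by time $T$. It has the following properties.

First, $\Lambda_T(z,g)=(g1)(z)$ for a step function $g$. Second, by Girsanov's theorem and localization, $\Lambda_T(z,\omega)\W(d\omega)$ is the law of $V(\cdot)$ on $[0,T]$ for the system started at $z$, on the event of no explosion. Third, if there is no explosion for $(z_0,\omega)$, then $Z(T)$, $\Lambda_T$ and their $z$-derivatives are continuous at $(z_0,\omega)$. Here uniformly bounded inputs are given the distance $\|\omega-\omega'\|_{L^1}+|\omega(T)-\omega'(T)|$; the property is just the continuous dependence for the ordinary differential equation of $\zeta$.

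A \textit{tube} around $g$ is the set of continuous paths in a ball around $g$ for this distance whose supremum norm is less than $\|g\|_\infty+1$. For $T>0$, tubes have positive Wiener measure, and $\phi(g)$ is the limit of the averages of $\Lambda_T(z_0,\cdot)$ over shrinking tubes. Thus the law of $V(\cdot)$ determines $\phi$.

Conversely, let $g_n$ be the step approximation of a continuous path $\omega$ with mesh $T/n$. Then $\Lambda_T(z_0,\omega)$ is either $0$ or $\lim_n\phi(g_n)$, and it has integral one. Therefore
\begin{equation}\label{eq:3.3}
\text{if $\lim\nolimits_n\phi(g_n)$ is a probability density, it is that of $V(\cdot)$.}
\end{equation}

Finally, let $\hat A_0,\hat A_1$ be any first-order operators with vector parts $f_0,f_1$, and let $u>0$ satisfy $(\hat A_0+\frac12\hat A_1^2)u=0$. Then the operators $u^{-1}\hat A_iu$ have the form (\ref{eq:3.2}), with
\begin{equation}\label{eq:3.4}
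h=\hat A_1u/u,\qquad\phi(g)=(\hat gu)(z_0)/u(z_0).
\end{equation}

\begin{proof}[Proof of the ``if'' part of Theorem \ref{thm:3.1}]
In (i), we take $Z(t)=(t,V(t))$ and $h(s,x)=\partial_x\log\E[e^{\rho x-\rho^2s/2}]$ on $M=[0,\infty)\times\R$. In (iii), we take $Z(t)=(t,\alpha(t))$ from (\ref{eq:1.2}) on the same $M$. In (iv), we use Theorem \ref{thm:2.1} on $M_*$. For $b=0$, the constants also solve (\ref{eq:2.3}), and they correspond to $W(t)+\nu t$. By (\ref{eq:3.4}), replacing $u_{\nu,0}$ by $C_0+C_1u_{\nu,0}$ gives the mixtures. Scaling and adding a linear drift replace $f_0,f_1$ by linear combinations, which in these examples still satisfy (A2).

In (ii), put $\hat A_1=H$ and $\hat A_0=Q-H^2/2$. The fundamental matrix of the equation for $\bp(\cdot)$ is an invertible limit of words $\hat g$. It maps the closure of $C$ into itself, hence also $C$. So $\bp(t)\be$ is positive, and it is a martingale of mean one by (\ref{eq:3.1}). The increments are stationary because the $\W$-mean of $\bp(t)$ is $\bp_0e^{tQ}=\bp_0$. We take $M=\{\bp\in C:\bp\be=1\}\times\R^{3-d}$, the vector fields induced by $\hat A_0$ and $\hat A_1$, and $h=\bp H\be$.
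\end{proof}

The family (iv) is different from the classical ones.

\begin{prop}\label{prop:3.2}
The process $U_{\nu,b}(\cdot)$ is neither Gaussian nor a matrix process of any size. Nor does it have the law of $W(t)+\int_0^t\xi(r)dr$ for a locally square integrable process $\xi(\cdot)$ independent of $W(\cdot)$.
\end{prop}

\begin{proof}
By (\ref{eq:3.4}), the function $\varphi(a)=\phi(e^{aA_1})$ is a constant multiple of $e^{\nu a}u_{\nu,b}(0,e^a)$. High derivatives of $u_{\nu,b}(0,x)$ blow up as $x\to-1$, so $\varphi$ is singular at $a=i\pi$. For a matrix process, $\varphi(a)=\bp_0e^{aH}\be$ would be entire. For a Gaussian process, $\log\Lambda_T$ would be quadratic along Cameron--Martin lines (Shepp \cite{Sh}), and by continuity $\log\varphi$ would be quadratic. In the last case, $\log\Lambda_T$ would be convex along such lines by H\"older's inequality, and so $\log\varphi$ would be convex. But $\varphi(a)=\cosh(a/2)^{-2\nu}$ if $b=0$, and $a^{-1}\log\varphi(a)\to-\infty$ as $a\to\infty$ if $b>0$.
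\end{proof}

From now on, $V(\cdot)$ has stationary increments and a planar representation.

\begin{lem}\label{lem:3.3}
For every word $g$, we have $(Lg1)(z_0)=0$.
\end{lem}

\begin{proof}
By continuity, we may assume $T>0$. For a small tube $\mathcal T$ around $g$, put $F(z)=\int_{\mathcal T}\Lambda_T(z,\omega)\W(d\omega)$. Then $0\le F\le1$ on $M$, and $F$ is smooth near $z_0$. By the Markov property and stationarity,
\[
\E[F(Z(t))]=\mathbb P\bigl(V(t+\cdot)-V(t)\in\mathcal T\bigr)=F(z_0).
\]
The probability that $Z(\cdot)$ leaves a neighborhood of $z_0$ by time $t$ is $o(t)$. So It\^o's formula gives $LF(z_0)=0$. We divide by $\W(\mathcal T)$ and shrink the tube.
\end{proof}

We say that $\phi$ has \textit{rank at most $d$} if $\phi(g)=\bp_0\hat g\be$ for some $d\times d$ matrices $\hat A_0,\hat A_1$ and vectors $\bp_0,\be$.

\begin{lem}\label{lem:3.4}
If $\phi$ has rank at most $d$, then $V(\cdot)$ is a matrix process of size at most $d$.
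\end{lem}

\begin{proof}
Take $d$ minimal. Then the rows $\bp_0\hat g$ span $\R^d$, and so do the columns $\hat g\be$. Put $H=\hat A_1$ and $Q=\hat A_0+H^2/2$. Lemma \ref{lem:3.3} and $L1=0$ give (\ref{eq:3.1}). Let $C$ be the interior of the convex cone generated by the rows $\bp_0\hat g$. It is invariant, and $\bp\be>0$ on $C$ since $\phi>0$.

If $\bp_0\notin C$, there is a column $\mathbf v\ne0$ with $\bp_0\mathbf v=0$ and $\bp\mathbf v\ge0$ on the closure of $C$. Under $\W$, the variable $\bp(T)\mathbf v$ is nonnegative with mean zero, so it vanishes. Averaging over tubes gives $\bp_0\hat g\mathbf v=0$ for all $g$, a contradiction. Thus $\bp_0\in C$, and the lemma follows from (\ref{eq:3.3}).
\end{proof}

\section{Reduction to a heat equation}\label{sec:4}

\subsection{Lie's classification}\label{sec:4.1}

A first-order operator $A$ is a \textit{symmetry} of a differential operator $E$ if $[E,A]$ is a function times $E$. We use the following theorem of Lie (see Popovych et al.\ \cite[Theorem 2 and Corollary 6]{PKI}). Suppose that $\frac12\partial_x^2+a(x,y)\partial_x+a'(x,y)\partial_y$, with $a'\neq0$, has at least three linearly independent symmetries, counting the constant $1$. Then a local change of variables, conjugation by a positive function and multiplication by a nonvanishing function turn it into
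\[
E_\mu=\partial_s+\tfrac12\partial_x^2-\mu x^{-2}\qquad(x\in J)
\]
for some $\mu\in\R$. Here $J=\R$ if $\mu=0$ and $J=(0,\infty)$ otherwise. The symmetries of $E_\mu$ are spanned by
\[
1,\qquad\partial_s,\qquad D=2s\partial_s+x\partial_x,\qquad K=s^2\partial_s+sx\partial_x+\tfrac12(s-x^2),
\]
together with $\partial_x$ and $G=s\partial_x-x$ when $\mu=0$.

The flow of $K$ is not complete. We therefore use the substitution
\begin{equation}\label{eq:4.1}
s=\tan\theta,\qquad x=\frac{\xi}{\cos\theta},\qquad w(\theta,\xi)=\frac{e^{-\xi^2\tan\theta/2}}{\sqrt{\cos\theta}}\,u(s,x),
\end{equation}
which turns $E_\mu u=0$ into $\hat Ew=0$, where
\[
\hat E=\partial_\theta+\tfrac12\partial_\xi^2+\tfrac12\xi^2-\mu\xi^{-2}.
\]
We consider $\hat E$ on all of $\R\times J$. Its symmetries have the form
\begin{equation}\label{eq:4.2}
\tau(\theta)\partial_\theta+\{\tfrac12\tau'(\theta)\xi+\beta(\theta)\}\partial_\xi+(\text{a polynomial in }\xi,\cos\theta,\sin\theta),
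\end{equation}
where $\tau\in\mathrm{span}(1,\cos2\theta,\sin2\theta)$, $\beta\in\mathrm{span}(\cos\theta,\sin\theta)$, and $\beta=0$ if $\mu\ne0$. Their flows are complete, and they map the lines $\theta=\mathrm{const}$ onto one another by increasing affine maps.

\begin{lem}\label{lem:4.1}
An analytic solution of $\hat Ew=0$ near $(\theta_1,\xi_1)$ extends analytically to a strip $(\theta_1-\delta,\theta_1+\delta)\times J$.
\end{lem}

\begin{proof}
The equation is $w_{\xi\xi}=(-2\partial_\theta-\xi^2+2\mu\xi^{-2})w$. The Cauchy data on $\xi=\xi_1$ are holomorphic and bounded in a disc $|\theta-\theta_1|<2\delta$. We solve by Picard iteration in $\xi$. The $n$-th term contains $2n$ integrations in $\xi$ and at most $n$ derivatives in $\theta$. By Cauchy's estimates, it is at most $C^{n+1}n!/(2n)!$ for $|\theta-\theta_1|<\delta$ and $\xi$ in a complex neighborhood of a given compact subinterval of $J$. So the series converges.
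\end{proof}

\subsection{The reduction}\label{sec:4.2}

We write $\delta_z$ for evaluation at $z$.

\begin{prop}\label{prop:4.2}
Suppose that $\phi$ does not have rank at most three. Then there exist $\mu\in\R$, symmetries $\hat A_0,\hat A_1$ of $\hat E$, a point $\hat z_0=(0,\xi_0)$ and a function $w$ with the following properties, where $\hat L=\hat A_0+\frac12\hat A_1^2$ and $\Theta=\sup_g\theta(\hat z_0\cdot\hat g)$:
\begin{itemize}
\item[(a)] $\delta_{\hat z_0}\hat L=\kappa\,\delta_{\hat z_0}\hat E$ for some $\kappa>0$;
\item[(b)] $w$ is an analytic solution of $\hat Ew=\hat Lw=0$ on $(0,\Theta)\times J$, and it is smooth up to $\theta=0$ at the points $\hat z_0\cdot e^{a\hat A_1}$, $a\in\R$;
\item[(c)] $\phi(g)=(\hat gw)(\hat z_0)$ for every word $g$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\mathfrak L$ be the Lie algebra generated by $A_0$ and $A_1$. Let $\cO$ be the smallest space of functions that contains $1$ and is invariant under $\mathfrak L$. We work near the interior point $z_1=z_0\cdot e^{A_0}$. A \textit{functional at $z$} is a finite linear combination of derivatives at $z$, and it is \textit{null} if it annihilates $\cO$.

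\textit{Step 1.} We make three observations.

First, if $P$ is null at an interior point $z$ and $A\in\mathfrak L$, then $Pe^{tA}$ is null at $z\cdot e^{tA}$, for $t$ of either sign, as long as the flow stays in the interior. Indeed, for $F\in\cO$, the analytic function $t\mapsto Pe^{tA}F$ has the derivatives $PA^nF=0$ at $t=0$. We call this \textit{transport}.

Second, let $N$ be an analytic submanifold through $z_1$ to which $f_0,f_1$ are tangent, and suppose that $\cO|_N$ has finite dimension $d$. Then $\phi$ has rank at most $d$. Indeed, $A_0$ and $A_1$ act on $\cO|_N$ as matrices. So, for suitable $\bp_0$ and $\be$, the functions $\phi(g)$ and $\bp_0\hat g\be$ have the same Taylor series at the parameter $(1,0,\dots,0)$. They agree for $t_1>0$ by analyticity and for $t_1=0$ by continuity.

Third, define $A^{(r)}$, $0\le r\le1$, by $A_1e^{rA_0}=e^{rA_0}A^{(r)}$, and let $\eta_r$ be its vector part. The jet of $A^{(r)}$ at $z_1$ is analytic in $r\in[0,1)$ and continuous at $r=1$. So an analytic identity for these jets which holds for small $r$ persists up to $r=1$. By differentiating the identity of Lemma \ref{lem:3.3}, we see that
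\[
P=\delta_{z_1}\{A_0+\tfrac12(A^{(1)})^2\},
\]
which is a positive multiple of $\delta_{z_0}Le^{A_0}$, is null. Its principal symbol is $\frac12\eta\otimes\eta$, where $\eta=\eta_1(z_1)$.

\textit{Step 2.} We exclude the degenerate cases.

Suppose that the vector $\eta$ is null; this includes $\eta=0$. Then $\delta_{z_0}(A_1-c)e^{A_0}$ is null for some $c\in\R$. By analytic continuation, $((A_1-c)g1)(z_0)=0$ for all $g$. So $\phi(e^{aA_1}g)=e^{ca}\phi(g)$, and Lemma \ref{lem:3.3} gives $\phi(e^{tA_0}g)=e^{-c^2t/2}\phi(g)$. Thus $\phi$ has rank one, contrary to assumption. Hence $\eta$ is not null.

By Nagano's theorem \cite{Na}, there is an analytic submanifold $N$ through $z_1$ whose tangent spaces are spanned by the vector parts of $\mathfrak L$. By persistence, $\eta_1$ is tangent to $N$ to infinite order at $z_1$. So $N$ is not a point. If $N$ is a curve, then $P$ is a functional on $N$ of order exactly two. Transport along $N$ shows that $\cO|_N$ satisfies a regular linear differential equation of second order, so $\phi$ has rank at most two. Hence $N$ is open.

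Choose $A',A''\in\mathfrak L$ with independent vector parts at $z_1$. For $z$ near $z_1$, let $\Gamma_z=e^{c'A'}e^{c''A''}$, where the small numbers $c',c''$ are determined by $z_1\cdot\Gamma_z=z$. Composition with $\Gamma_z$ maps the null functionals at $z_1$ bijectively onto those at $z$, and preserves their order. We define an analytic operator $E$, which annihilates $\cO$, by
\[
\delta_zE=P\,\Gamma_z.
\]

Suppose that there is a nonzero null functional of order at most one at $z_1$. Since $1\in\cO$, it is a tangent vector. By transport, all elements of $\cO$ are functions of one analytic coordinate $y$ near $z_1$, and $\eta y\ne0$ since $\eta$ is not null. Then $EF=0$ gives a regular second-order equation in $y$, and $\phi$ has rank at most two. Hence there is no such functional, and a null functional of order two is determined by its principal symbol.

If these symbols fill the space of symmetric $2$-tensors, then the second derivatives of every $F\in\cO$ are fixed linear expressions in $F$ and its first derivatives. Then $\phi$ has rank at most three. Hence the symbols form a space of dimension at most two.

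\textit{Step 3.} We show that $E$ is parabolic and has the symmetries $A_0,A_1$.

A space of symmetric $2$-tensors of dimension at most two contains at most two lines of tensors of rank one. Let $A\in\mathfrak L$ and $z'=z\cdot e^{tA}$. The null functional $P\Gamma_ze^{tA}\Gamma_{z'}^{-1}$ at $z_1$ has a symbol of rank one, is continuous in $t$, and equals $P$ at $t=0$. So it is a multiple of $P$. Differentiating in $t$, we see that $A$ is a symmetry of $E$.

Choose coordinates $(x,y)$ centered at $z_1$ in which
\[
E=\tfrac12\partial_x^2+a\partial_x+a'\partial_y.
\]
Symmetries preserve the direction of $\partial_x$, so $f_iy=\tau_i(y)$ for some functions $\tau_i$. For small $r$, we have $\partial_x(\eta_ry)=0$, and at $z_1$ this persists up to $r=1$. Since $\eta$ is parallel to $\partial_x$, both $\eta_1y$ and $\eta_1^2y$ vanish at $z_1$. Therefore $a'(z_1)=Py=\tau_0(0)$.

Suppose that $\tau_0(0)=0$. Then $(\eta_ry)(z_1)=e^{r\tau_0'(0)}\tau_1(0)$ for small $r$, hence for $r=1$. So $\tau_1(0)=0$, and $f_0,f_1$ are tangent to $\{y=0\}$. This is impossible since $N$ is open. Thus $a'(z_1)\ne0$.

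\textit{Step 4.} The symmetries $1,A',A''$ are independent, so Lie's theorem applies. Using $\Gamma_z$, we may assume that it applies at $z_1$. It identifies a neighborhood of $z_1$ with one of a point $\hat z_1\in\R\times J$. The operators $A_i$ become symmetries $\hat A_i$ of $\hat E$, and the function $1$ becomes a positive solution $w$ of $\hat Ew=\hat Lw=0$. The identification and $w$ are analytic, as is seen in the coordinates $(c',c'')$.

Put $\hat z_0=\hat z_1\cdot e^{-\hat A_0}$. After a translation in $\theta$, we have $\hat z_0=(0,\xi_0)$. The jets of $A^{(r)}$ and of $e^{-r\hat A_0}\hat A_1e^{r\hat A_0}$ correspond for small $r$, hence for $r=1$. So $\delta_{\hat z_0}\hat Le^{\hat A_0}$ is a nonzero multiple of $\delta_{\hat z_1}\hat E$. As $\hat A_0$ is a symmetry, we obtain (a); the sign of $\kappa$ is read off from the principal symbols. From now on, $\tau_i$ is the coefficient of $\partial_\theta$ in $\hat A_i$, and $\hat f_i$ is the vector part of $\hat A_i$. By (a),
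\begin{equation}\label{eq:4.3}
\hat f_1(\hat z_0)=\pm\sqrt\kappa\,\partial_\xi,\qquad\tau_1(0)=0,\qquad\tau_0(0)=\kappa>0.
\end{equation}

\textit{Step 5.} It remains to extend $w$. Consider
\[
\Pi=\hat z_0\cdot\hat g,\qquad\Psi=\phi(g)/(\hat g1)(\hat z_0)
\]
as functions of $(t_1,a_1,\dots,t_n,a_n)$, $n\ge2$. They are analytic for $t_1>0$. After multiplying $w$ by a constant, we have $\Psi=w\circ\Pi$ near $(1,0,\dots,0)$. This continues along the segment $(t,0,1-t,0,\dots,0)$, $0<t\le1$, on which $\Pi=\hat z_1$. Moreover, the identity $d\Psi\wedge d\Pi_1\wedge d\Pi_2=0$ continues to all parameters with $t_1>0$.

By (\ref{eq:4.3}), there is $\delta\in(0,1)$ such that $\hat f_0$ and $\hat f_1$ are independent at $\hat z_0\cdot e^{t\hat A_0}$ for $0\le t<\delta$. So $\Pi$ is a submersion on the convex set of parameters with $0<t_1<\delta$. There $\Psi$ is locally an analytic function of $\Pi$, and along a path of parameters these functions continue $w$ analytically. By Lemma \ref{lem:4.1}, each of them extends to a strip. The continuation thus takes place along the $\theta$-axis, and it is single-valued.

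Every word with $t_1>0$ can be rewritten with $0<t_1<\delta$. By (\ref{eq:4.3}), the values of $\theta\circ\Pi$ on such words form an interval with left end $0$, which is not attained. The right end $\Theta$ is not attained either, since a flow that moves $\theta$ to a new value can be run a little longer. Hence $w$ extends to $(0,\Theta)\times J$, and (c) holds for $t_1>0$.

Finally, $(t,a)\mapsto\hat z_0\cdot e^{t\hat A_0}e^{a\hat A_1}$ is a local diffeomorphism at each point $(0,a)$, and it takes $t>0$ to $\theta>0$. Since $\Psi$ is smooth up to $t=0$, we obtain (b). Then (c) holds for $t_1=0$ by continuity.
\end{proof}

We call the points $\hat z_0\cdot\hat g$ \textit{reachable}. By (c), $w$ is positive at these points.

\begin{lem}\label{lem:4.3}
We have $\Theta\le\pi$.
\end{lem}

\begin{proof}
Suppose that a word $g$ reaches $\theta=T>\pi$. On the line $\theta=0$, the field $\hat f_1$ is affine and does not vanish at $\hat z_0$. So its orbit through $\hat z_0$ is unbounded. Reflecting $\xi$ if necessary when $\mu=0$, we may assume that it is unbounded above. Applying the initial parts of $g$ to this orbit, we see that $[0,T]\times[\xi_*-1,\infty)$ is reachable for some $\xi_*\ge2$.

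Let $\beta(\cdot)$ be a Brownian motion from $\xi_*$, and let $\Omega_N$ be the event
\[
|\beta(t)-\xi_*-N\sin(\pi t/T)|<1\qquad(0\le t\le T).
\]
By the Cameron--Martin formula and Jensen's inequality, $\mathbb P(\Omega_N)\ge c\,e^{-\pi^2N^2/(4T)}$, with $c>0$ independent of $N$. The process
\[
w(t,\beta(t))\exp\int_0^t\{\tfrac12\beta(r)^2-\mu\beta(r)^{-2}\}dr,
\]
stopped when the inequality above first fails, is a bounded positive martingale. On $\Omega_N$, its final value is at least $c'e^{N^2T/4}$. Hence
\[
w(0,\xi_*)\ge cc'\exp\{N^2(T^2-\pi^2)/(4T)\}
\]
for all $N>0$, which is absurd.
\end{proof}

\section{Positive solutions}\label{sec:5}

In this section, we prove the ``only if'' part of Theorem \ref{thm:3.1}. By Lemma \ref{lem:3.4}, we may assume that $\phi$ does not have rank at most three, so Proposition \ref{prop:4.2} applies.

We may transform its data by the flow of any symmetry with $\tau(0)=0$, and by $\xi\mapsto-\xi$ if $\mu=0$, renormalizing $w$ each time. The flow of $K$, for which $\tau=\sin^2\theta$, is transitive on $0<\theta<\pi$. So, once we know that $\Theta<\pi$, we may assume $\Theta=\pi/2$. We then return by (\ref{eq:4.1}) to the function $u(s,x)$ on $(0,\infty)\times J$, keeping the notation $\hat A_i$ and $\hat L$. We have
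\[
E_\mu u=\hat Lu=0,\qquad\phi(g)=(\hat gu)(\hat z_0).
\]

We shall use Widder's theorem \cite{Wi}: a positive solution of $E_0u=0$ on $(0,\infty)\times\R$ has the form
\begin{equation}\label{eq:5.1}
u=\int_{\R}k_y\,\psi(dy)
\end{equation}
for a positive measure $\psi$. Where $u$ is continuous up to $s=0$, the formula extends there by monotone convergence. We note that
\[
\partial_xk_y=-yk_y,\quad\partial_sk_y=-\tfrac12y^2k_y,\quad Gk_y=\partial_yk_y,\quad Dk_y=y\partial_yk_y.
\]

\subsection{Deterministic time coordinate}\label{sec:5.1}

\begin{prop}\label{prop:5.1}
If $\tau_1\equiv0$, then $V(\cdot)$ is of type \textup{(i)} or \textup{(iii)}.
\end{prop}

\begin{proof}
Since $\hat f_1\ne0$, we have $\mu=0$. By Lemma \ref{lem:4.3}, $\Theta$ is the first positive zero of $\tau_0$, and $\Theta<\pi$ because $\tau_0(\pi)=\tau_0(0)>0$. We take $\Theta=\pi/2$, so that $\hat A_0$ has no $K$-component. After a translation, a dilation and a reflection in $x$, we have $\hat z_0=(0,0)$ and
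\[
\hat A_1=\partial_x+\lambda G+c,\qquad\hat A_0=\partial_s+\gamma D+\beta\partial_x+bG+c_0.
\]
All of $[0,\infty)\times\R$ is reachable. So (\ref{eq:5.1}) holds, and $\psi$ is a probability measure with all exponential moments. With $r=\lambda-\gamma$ and $b'=b+\lambda c$, we find
\[
\hat Lk_y=\ell k_y,\qquad\ell=\tfrac12\lambda^2\partial_y^2+(b'-ry)\partial_y.
\]
Here the zeroth-order term of $\ell$ vanishes because it equals $(\hat Lk_y)(0,0)=(E_0k_y)(0,0)=0$. For $v(x)=u(0,x)=\int e^{-xy}\psi(dy)$, the equation $\hat Lu=0$ at $s=0$ gives
\begin{equation}\label{eq:5.2}
rv'(x)=(\tfrac12\lambda^2x-b')v(x).
\end{equation}

Let $\lambda=0$. Then $b'-ry=0$ for $\psi$-almost every $y$. For these $y$, we have $\hat A_1k_y=(c-y)k_y$ and $\hat A_0k_y=-\frac12(c-y)^2k_y$. Hence
\[
\phi(g)=\int\exp\left\{(c-y)\sum a_i-\tfrac12(c-y)^2\sum t_i\right\}\psi(dy),
\]
and $V(\cdot)$ is of type (i) by (\ref{eq:3.3}).

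Let $\lambda\ne0$. By (\ref{eq:5.2}) and the convexity of $\log v$, we have $r>0$, and $\psi$ is normal with mean $b'/r$ and variance $\lambda^2/(2r)$. In particular, $\ell$ is symmetric in $L^2(\psi)$. The function $\bar y=u^{-1}\int yk_y\psi(dy)$ is affine in $x$. By integration by parts, $\hat A_1u/u$ is an affine function of $\bar y$ with constant coefficients. So the system (\ref{eq:3.4}) has a deterministic $s$-component and a linear $x$-component. It does not explode, and by (\ref{eq:3.3}) it represents $V(\cdot)$.

Its generator $u^{-1}\hat Lu$ sends $\bar y$ to $u^{-1}\int(\ell y)k_y\psi(dy)=b'-r\bar y$, and $\hat f_1\bar y$ depends only on $s$. Therefore
\[
dV=(c'-\alpha)dt+dB,\qquad\alpha(t)=\int_0^te^{-r(t-t')}l(t')dB(t'),
\]
with a constant $c'$ and a deterministic continuous function $l$. Thus $V(\cdot)$ is Gaussian. The covariance of its derivative is $\delta(t-t')$ plus a continuous kernel, whose value at $(t,0)$ is $-l(0)e^{-rt}$. By stationarity, this kernel is $-l(0)e^{-r|t-t'|}$. The spectral density at frequency $\vartheta$ is $1-2rl(0)/(\vartheta^2+r^2)$. Being nonnegative, it equals $(\vartheta^2+q^2)/(\vartheta^2+r^2)$ for some $q\ge0$. So $V(\cdot)$ is of type (iii), with $p=r-q$.
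\end{proof}

\subsection{Random time coordinate}\label{sec:5.2}

We now assume $\tau_1\not\equiv0$. By (\ref{eq:4.3}), $\tau_1=\sin\theta\,(a\cos\theta+a'\sin\theta)$, which has at most one zero in $(0,\pi)$. Let $\theta_1\in(0,\pi]$ be its first positive zero.

The flow of $\hat f_1$ takes $\theta$ from any point of $(0,\theta_1)$ arbitrarily close to $\theta_1$. If $\tau_0(\theta_1)>0$, we could cross $\theta_1$ by the flow of $\hat f_0$. Since $\tau_0(\pi)>0$, we could cross $\pi$ in the same way, contrary to Lemma \ref{lem:4.3}. Hence $\tau_0(\theta_1)\le0$, and so $\Theta=\theta_1<\pi$.

We take $\Theta=\pi/2$. Then $\hat A_1$ is $\varepsilon D$, with $\varepsilon\neq0$, plus a combination of $1$, $\partial_x$ and $G$. Replacing $V(t)$ by $\varepsilon V(t/\varepsilon^2)$ divides $A_1$ by $\varepsilon$ and $A_0$ by $\varepsilon^2$, so we may assume $\varepsilon=1$. Since $[D,\partial_x]=-\partial_x$ and $[D,G]=G$, the flows of $\partial_x$ and $G$ remove these two terms from $\hat A_1$. As $\hat f_1(\hat z_0)\ne0$, a dilation and a reflection then give $\hat z_0=(0,1)$ and $\kappa=1$. Thus
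\[
\hat A_1=D+c,\qquad\hat A_0=\partial_s+\gamma D+\sigma K+\beta\partial_x+bG+c_0,
\]
where $\sigma=\tau_0(\pi/2)\le0$, and $\beta=b=0$ if $\mu\neq0$.

Put $\nu=c+\gamma$. Proposition \ref{prop:4.2}(a) says that $\beta=-\nu-\frac12$ and $c_0+\frac12c^2=b+\frac12\sigma-\mu$. Hence
\begin{equation}\label{eq:5.3}
\hat L=\tfrac12D^2+\nu D+\partial_s-(\nu+\tfrac12)\partial_x+b(G+1)+\sigma(K+\tfrac12)-\mu.
\end{equation}
The function $u$ is smooth up to the half-line $\{s=0,\ x>0\}$ and positive on it.

\begin{lem}\label{lem:5.2}
We have $\sigma=0$ and $b\ge0$.
\end{lem}

\begin{proof}
Put $v(x)=u(0,x)$. We eliminate $u_s$ from $\hat Lu=E_\mu u=0$ at $s=0$, and divide by $(x^2-1)/2$. This gives
\begin{equation}\label{eq:5.4}
v''+\frac{2\nu+1}{x+1}v'=\left(\sigma+\frac{2b}{x+1}+\frac{2\mu}{x^2}\right)v\qquad(x>0).
\end{equation}
So $j=(x+1)^{\nu+1/2}v$ satisfies $j''=\{\sigma+2b/x+O(x^{-2})\}j$ as $x\to\infty$. If $\sigma<0$, or if $\sigma=0$ and $b<0$, then $j$ has zeros by Sturm's comparison theorem. But $j>0$.
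\end{proof}

We now have $\hat f_1=D$ and $\hat f_0=\partial_s+\gamma D+(bs-\nu-\frac12)\partial_x$. So the state equation with input $U(t)-\gamma t$ is exactly (\ref{eq:1.6}). For $\mu=0$, the operator (\ref{eq:5.3}) is the one in (\ref{eq:2.3}). It remains to determine $u$.

\begin{prop}\label{prop:5.3}
If $b>0$, then $u$ is a constant multiple of $u_{\nu,b}$.
\end{prop}

\begin{proof}
Here $\mu=0$. Let $Z=(S,R)$ solve (\ref{eq:1.6}) with $U=U_{\nu,b}$, and put $F=u/u_{\nu,b}$. By Theorem \ref{thm:2.1} and (\ref{eq:2.3}), the generator of $Z(\cdot)$ is $u_{\nu,b}^{-1}\hat Lu_{\nu,b}$, which annihilates $F$. Each $Z(t)$ is a limit of reachable points. So $F(Z(t))$ is a nonnegative continuous local martingale, and its total quadratic variation is finite:
\begin{equation}\label{eq:5.5}
\int_0^\infty(DF)(Z(t))^2dt<\infty\quad\text{a.s.}
\end{equation}

By (\ref{eq:2.1}) and the ergodic theorem, $U(t)/t\to-b\,\E[e^{-X(0)}]<0$ as $t\to\pm\infty$. Hence
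\begin{align*}
S^*(t)&=\int_{-\infty}^te^{2U(t)-2U(r)}dr,\\
R^*(t)&=\int_{-\infty}^te^{U(t)-U(r)}\{bS^*(r)-\nu-\tfrac12\}dr
\end{align*}
converge; for the second integral, note that $S^*(r)\le e^{o(|r|)}$. They define a stationary solution $Z^*$ of the differential equations in (\ref{eq:1.6}), with $S^*>0$. We have
\begin{gather*}
S^*(t)-S(t)=e^{2U(t)}S^*(0),\\
R^*(t)-R(t)=e^{U(t)}\left\{R^*(0)-1+bS^*(0)\int_0^te^{U(r)}dr\right\},
\end{gather*}
and both tend to zero as $t\to\infty$. So $\int_t^{t+1}(DF)(Z(r))^2dr$ converges in law to $\int_0^1(DF)(Z^*(r))^2dr$. By (\ref{eq:5.5}), $DF$ vanishes along $Z^*$.

By It\^o's formula, the class of smooth functions that vanish along $Z^*$ is invariant under $D$ and $\hat f_0$. The operator $[D,\cdot\,]$ has the distinct eigenvalues $-2,-1,1$ on $\partial_s,\partial_x,s\partial_x$. Since $b\ne0$, the class is therefore invariant under $\partial_s$ and $s\partial_x$. Thus $DF$ vanishes to infinite order at $Z^*(0)$, and $DF=0$ by analyticity. As the generator annihilates $F$, also $\hat f_0F=0$. So $F$ is constant.
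\end{proof}

\begin{prop}\label{prop:5.4}
If $b=0$, then $\mu=0$, $\nu>0$ and $u=C_0+C_1u_{\nu,0}$, with $C_0\ge0$ and $C_1>0$.
\end{prop}

\begin{proof}
The function $u$ is not constant, for otherwise $\phi$ would have rank one. Expanding $D^2$ in (\ref{eq:5.3}), we find
\begin{equation}\label{eq:5.6}
\hat L=(2K+1)\partial_s+(\nu+\tfrac12)(D-\partial_x)+x^2E_\mu.
\end{equation}

Suppose first that $\nu=-\frac12$, as is the case whenever $\mu\ne0$. Then $j=u_s$ satisfies $(2K+1)j=E_\mu j=0$. On the quadrant $s,x>0$, the first equation gives
\[
j=s^{-1/2}e^{(x^2+1)/(2s)}\varphi(x/s),
\]
and the second gives $\varphi''(t)=(1+2\mu t^{-2})\varphi(t)$. A nonzero solution of this modified Bessel equation is asymptotic to a nonzero multiple of $e^t$ or $e^{-t}$ as $t\to\infty$. It would make $|j(s,2)|\to\infty$ as $s\downarrow0$, which is impossible. So $u_s=0$, and $u$ lies in the two-dimensional space of functions $v(x)$ with $v''=2\mu x^{-2}v$. This space is invariant under $\hat A_0$ and $\hat A_1$, so $\phi$ has rank at most two, contrary to assumption. Hence $\nu\ne-\frac12$ and $\mu=0$.

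We next locate the reachable points. In $\{s>0\}$, the orbits of $\hat f_1$ are the level curves of $\chi=x/\sqrt s$, and
\[
\hat f_0\chi=-\frac{\nu+\frac12}{\sqrt s}-\frac{\chi}{2s}.
\]
The reachable values of $\chi$ form an interval which is unbounded above. If its infimum $\chi_*$ is finite, then $\hat f_0\chi\ge0$ on the whole curve $\chi=\chi_*$; otherwise the flow of $\hat f_0$ would take a nearby reachable point across this curve. Letting $s\downarrow0$, we get $\chi_*\le0$, so $u>0$ on the quadrant. If $\nu>-\frac12$, then letting $s\to\infty$ gives $\chi_*=-\infty$, so $u>0$ on the whole half-plane.

Suppose that $\nu<-\frac12$. On solutions of $E_0u=0$, we have $\partial_s=-\frac12\partial_x^2$, $2K=-G^2$ and $D=-G\partial_x$. So (\ref{eq:5.6}) gives
\[
0=-2\hat Lu=(G+1)j,\qquad j=(D+\partial_x+2\nu+1)u_x.
\]
Together with $E_0j=0$, this yields $j=Cs^{-1/2}e^{(x-1)^2/(2s)}$. Since $j$ is bounded near $(0,1)$, we have $j=0$. Thus $(D+\partial_x+2\nu)u$ is annihilated by $\partial_x$ and by $E_0$, so it is constant. It follows that $u=C_0+u_1$, where $u_1\not\equiv0$ and
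\[
u_1(T,\sqrt Tx-1)=T^{-\nu}u_1(1,x-1)\qquad(T>0).
\]
Letting $T\to\infty$, we see that $u_1(1,x-1)\ge0$ for $x>0$. By analyticity, it is positive on some compact interval $I\subset(0,\infty)$. A Brownian motion $\beta(\cdot)$ from $1$ stays positive up to time $T$ and has $\beta(T)+1\in\sqrt T\,I$ with probability at least $c_1T^{-1/2}$, for large $T$. Since $u(t,\beta(t))$ is a positive local martingale until $\beta$ hits zero,
\[
u(0,1)\ge c_1T^{-1/2}(C_0+c_2T^{-\nu})
\]
with $c_1,c_2>0$. The right-hand side tends to infinity, a contradiction.

Therefore $\nu>-\frac12$, and (\ref{eq:5.1}) holds. By (\ref{eq:5.4}), the function $-v'(x)=\int ye^{-xy}\psi(dy)$ is a multiple of $(1+x)^{-2\nu-1}$ for $x>0$. By uniqueness of Laplace transforms,
\[
\psi(dy)=C_0\delta_0(dy)+C_1y^{2\nu-1}e^{-y}1_{\{y>0\}}dy,
\]
with $C_0,C_1\ge0$. Since $u$ is not constant, $C_1>0$. Since $u$ is finite, $\nu>0$.
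\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{thm:3.1}]
If $\phi$ has rank at most three, Lemma \ref{lem:3.4} gives (ii). Otherwise Proposition \ref{prop:4.2} applies. If $\tau_1\equiv0$, Proposition \ref{prop:5.1} gives (i) or (iii). If $\tau_1\not\equiv0$, we combine Lemma \ref{lem:5.2} and Propositions \ref{prop:5.3} and \ref{prop:5.4} with (\ref{eq:3.4}). They show that $\varepsilon V(t/\varepsilon^2)$ has the same function $\phi$ as $U(t)-\gamma t$, where $U(\cdot)$ is as in (iv). The state equation (\ref{eq:1.6}) does not explode for any continuous input. By (\ref{eq:3.3}), the two processes have the same law, and we obtain (iv).
\end{proof}

\end{document}
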